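\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}

\title{\bf Sharp Approximate Angle Conditions for Distributed Continuous-time Shortest Distance Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate the projections must be in the distributed protocol of Lou, Hong and Wang for minimizing the sum of squared distances to convex sets in $\R^m$. Their convergence theorems require $\int_0^\infty\alpha_t\tan\theta_t\,dt<\infty$, where $\alpha_t$ is a nonintegrable stepsize and $\theta_t$ bounds the approximate angle. For intersecting sets and nonincreasing $\theta_t$, we prove that convergence is guaranteed in dimension $m\ge3$ if and only if $\theta_t^2\int_0^t\alpha_s\,ds$ is bounded, and in the plane if and only if $\theta_t\to0$. With a constant stepsize and $m\ge3$, the exact tolerance is therefore $\theta_t=O(t^{-1/2})$, and in this case the sets need not be smooth. These results hold over switching directed graphs and assume no error bound. For sets with empty intersection, we find the exact angle condition for each individual problem. It depends only on whether the optimal solution is unique.
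\end{abstract}

\section{Introduction}

In the shortest distance optimization problem (SDOP), each agent of a network knows one convex set, and the agents must agree on a point minimizing the sum of the squared distances to all the sets. If the sets meet, this amounts to finding a common point. With exact projections, that case was solved in discrete time by Nedi\'c, Ozdaglar and Parrilo \cite{NOP} and in continuous time by Shi, Johansson and Hong \cite{SJH}. Proskurnikov and Cao \cite{PC} later relaxed the assumptions on the graph.

Lou, Shi, Johansson and Hong \cite{LSJH} allowed the direction of each projection to be wrong by an angle $\theta_k$, and proved convergence of a discrete-time algorithm when the angles, weighted by the stepsizes, are summable. Lou, Hong and Wang \cite{LHW} introduced the continuous-time protocol studied here. For smooth convex bodies with a common point, their Theorem 5.1 gives convergence if
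\begin{equation}\label{old}
\int_0^\infty\alpha_t\,dt=\infty,\qquad\int_0^\infty\alpha_t\tan\theta_t\,dt<\infty .
\end{equation}
Their Theorem 6.1 covers an empty intersection when, in addition, the graphs are undirected and $\alpha_t$ is square integrable. The stepsize conditions of related algorithms have since been weakened \cite{WLRS}, but to our knowledge (\ref{old}) is still the best published angle condition for this protocol.

Larger errors are known to be admissible in some centralized methods. Han and He \cite{HH} showed that square summable relative errors suffice for the proximal point algorithm. A fixed error level can be tolerated if it is small and the sets meet transversally \cite{DL}, or if every approximate projection defines a half-space containing the set \cite{BBG}. Neither property is available in the model of \cite{LHW}.

Our aim is to replace (\ref{old}) by conditions that are necessary as well as sufficient. Write $S_t=\int_0^t\alpha_s\,ds$ and suppose $S_t\to\infty$. The results are the following.
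\begin{itemize}
\item If the sets meet, the protocol converges whenever $\theta_t=O(S_t^{-1/2})$, with any constant. This allows even $\int_0^\infty\alpha_t\theta_t^2\,dt$ to diverge, so it lies beyond the square summability argument of \cite{HH}. If the stepsize is bounded away from zero, the sets may be arbitrary compact convex sets.
\item For every stepsize and every $m\ge3$, this condition is necessary among nonincreasing angles. In the plane the exact condition is $\theta_t\to0$.
\item If the sets do not meet, then under the other hypotheses of \cite{LHW} the angle condition in (\ref{old}) is necessary for \emph{every} problem with more than one solution. For every problem with a unique solution, the exact condition on a nonincreasing angle is $\theta_t\to0$.
\end{itemize}

Section 2 collects preliminaries and Section 3 describes the protocol. Section 4 proves the basic estimates. Sections 5 and 6 treat nonempty and empty intersections, and Section 7 concludes. Two geometric lemmas are proved in the Appendix.

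\emph{Notations:} $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product; $\angle(y,z)$ is the angle between two vectors; $[v,p]$ is a segment; $\co$ and $\operatorname{int}$ stand for convex hull and interior; $P_K$ is the projection onto a closed convex set $K$, and $|v|_K=|v-P_K(v)|$. Differential relations hold almost everywhere.

\section{Preliminaries}

\subsection{Graph Theory}

The agents $1,\dots,n$ communicate over a piecewise constant directed graph $\mathcal G(t)$ whose switching times are at least $\tau>0$ apart. Agent $i$ receives the states of the agents in $\mathcal N_i(t)$. The Laplacian is defined by $(\mathcal L(t)z)_i=\sum_{j\in\mathcal N_i(t)}(z_i-z_j)$. The graph is \emph{uniformly jointly strongly connected} (UJSC) if, for some $T>0$, its union over each interval $[t,t+T)$ is strongly connected.

\subsection{Convex Analysis}

The map $P_K$ is nonexpansive, the function $|\cdot|_K$ is convex, and $\nabla|v|_K^2=2(v-P_K(v))$. The gradient inequality for $|\cdot|_K$ gives
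\begin{equation}\label{cvx}
\langle v-y,P_K(v)-v\rangle\le|v|_K\big(|y|_K-|v|_K\big)\qquad\text{for all }v,y .
\end{equation}
We also use John's theorem \cite{John}: a compact convex set with nonempty interior in $\R^r$ contains an ellipsoid whose dilation by the factor $r$ about its center contains the set.

\subsection{Consensus}

Consider $\dot x_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i)+w_i$ with locally bounded measurable inputs $w_i$, and put
$$H=\max_{i,j}|x_i-x_j|,\qquad G=\Big(\sum_i\sum_{j\in\mathcal N_i(t)}|x_j-x_i|^2\Big)^{1/2}.$$
The next lemma is standard. The weights in (ii) are the absolute probabilities used in discrete time in \cite{TN,NL}.

\begin{lem}\label{cons}
If the graph is UJSC, there are $C,\lambda,\eta>0$ with the following properties.

(i) For $s\le t$,
$$H(t)\le Ce^{-\lambda(t-s)}H(s)+C\sum_i\int_s^te^{-\lambda(t-u)}|w_i(u)|\,du .$$

(ii) There are Lipschitz weights $\pi_i(t)\ge\eta$ with sum $1$ such that, for each $y\in\R^m$, the function $V=\sum_i\pi_i|x_i-y|^2$ satisfies
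$$\dot V\le-\eta G^2+2\sum_i\pi_i\langle x_i-y,w_i\rangle .$$
\end{lem}

\emph{Proof.} The transition matrix $\Phi(t,s)$ of $\dot z=-\mathcal Lz$ is stochastic. Since $nI-\mathcal L$ has nonnegative entries,
$$\Phi(t,s)\ge e^{-n(t-s)}\Big(I+\int_s^t(nI-\mathcal L(u))\,du\Big)$$
entrywise. Let $T'=T+2\tau$. An arc occurring in $[s+\tau,s+\tau+T)$ is present for at least $\tau$ time units in $[s,s+T']$. Hence the entries of $\Phi(s+T',s)$ have a uniform positive lower bound on the diagonal and on the arcs of a strongly connected graph. All entries of a product of $n-1$ such matrices are at least some $\eta>0$. Such a product contracts diameters by the factor $1-\eta$, and variation of constants gives (i).

It also follows that the rows of $\Phi(t,s)$ have a common limit $\pi(s)^T$ as $t\to\infty$, with entries at least $\eta$. From $\pi(s)^T=\pi(t)^T\Phi(t,s)$ we get $\dot\pi^T=\pi^T\mathcal L$. Now (ii) follows from $2\langle x_i-y,x_j-x_i\rangle=|x_j-y|^2-|x_i-y|^2-|x_j-x_i|^2$. \hfill$\square$

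\section{Approximate Projection and Problem Formulation}

Let $m,n\ge2$. Agent $i$ knows a nonempty compact convex set $X_i\subset\R^m$. Put
$$f(x)=\sum_{i=1}^n|x|_{X_i}^2,\qquad X^*=\arg\min f,\qquad X_0=\bigcap_{i=1}^nX_i .$$
Thus $X^*=X_0$ when $X_0\ne\emptyset$.

\begin{defn}[\cite{LHW}]
For $v\notin K$, the approximate projection $\mathbf P^a_K(v,\theta)$ consists of the points $p$ with $[v,p]\cap K=\{p\}$ and $\angle(p-v,P_K(v)-v)\le\theta$. For $v\in K$ it is $\{v\}$.
\end{defn}

Fix $\alpha^*>0$, $\theta^*\in(0,\pi/2)$, and measurable functions $\alpha_t\in[0,\alpha^*]$ and $\theta_t\in[0,\theta^*]$. The protocol is
\begin{equation}\label{sys}
\dot x_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i)+\alpha_t(p_i-x_i),\qquad p_i(t)\in\mathbf P^a_{X_i}(x_i(t),\theta_t).
\end{equation}
A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$ with measurable $p_i$. In \cite{LHW}, $p_i$ is a continuous function of $x_i$. Those solutions are trajectories in our sense, with $\theta_t$ the largest angle occurring at time $t$.

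\begin{defn}
The protocol solves SDOP if, along every trajectory, all $x_i(t)$ converge to one and the same point of $X^*$.
\end{defn}

We use the following assumptions.

\medskip
\noindent{\bf A1} (Connectivity) The graph is UJSC.

\noindent{\bf A2} (Smooth Sets) Each $X_i$ has interior points and has a unique supporting hyperplane at each boundary point.

\noindent{\bf A2$'$} (Persistent Stepsize) $\alpha_*:=\inf_t\alpha_t>0$.
\medskip

The convergence theorems of \cite{LHW} assume {\bf A1} and {\bf A2}. In Section 5, {\bf A2$'$} serves as an alternative to {\bf A2}.

\section{Discussions on Boundedness and Projection Errors}

We first bound the states and the projection errors. We then compare a trajectory with an arbitrary point, which need not be optimal.

\subsection{Boundedness of System States}

Let $X_c=\co\bigcup_iX_i$. Variation of constants in (\ref{sys}) gives
$$x_i(t)=e^{-S_t}\sum_j\Phi_{ij}(t,0)x_j(0)+\int_0^t\alpha_se^{S_s-S_t}\sum_j\Phi_{ij}(t,s)p_j(s)\,ds,$$
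so that
\begin{equation}\label{bdd}
x_i(t)\in e^{-S_t}\co\{x_1(0),\dots,x_n(0)\}+(1-e^{-S_t})X_c .
\end{equation}
Every trajectory is therefore bounded. Moreover, $S_t\to\infty$ is necessary for solving SDOP: otherwise agents starting at a common distant point stay away from the bounded set $X^*$.

\subsection{Projection Errors}

The next lemma is a variant of the virtual stepsize bound in \cite[Theorem 4.2]{LHW}. It is proved in the Appendix.

\begin{lem}\label{geo}
If $K$ is a compact convex set as in {\bf A2}, there are $M,h>0$ such that the following hold.

(i) $|p-P_K(v)|\le M\theta|v|_K$ whenever $\theta\le\theta^*$ and $p\in\mathbf P^a_K(v,\theta)$.

(ii) Let $v\notin K$, $g=P_K(v)-v$, $e\perp g$ and $|e|\le\min\{h,|g|\tan\theta^*\}$. The ray $v+\gamma(g+e)$, $\gamma\ge0$, first meets $K$ at a parameter $\gamma(v,e)\in[1,1+|e|/|g|]$, which is continuous in $(v,e)$.
\end{lem}

\begin{rem}
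Without {\bf A2}, a small angle does not imply a small error. For $K=[0,1]^2$ and $v=(-\varepsilon,-\varepsilon^2)$, we have $P_K(v)=0$ but $(1,0)\in\mathbf P^a_K(v,\varepsilon)$. Under {\bf A2$'$} we control such errors through their time integrals.
\end{rem}

\subsection{A Comparison Estimate}

Along a trajectory, and for $y\in\R^m$, define
$$d_i=|x_i|_{X_i},\quad D=\max_id_i,\quad E=D+H,$$
$$\rho_y=\max_i|x_i-y|,\qquad\varphi(y)=\max_i|y|_{X_i}.$$
The function $\varphi$ is convex and vanishes exactly on $X_0$, and
\begin{equation}\label{elem}
\varphi(x_1)\le E,\qquad\rho_y\le|x_1-y|+E .
\end{equation}
Set $\Theta(s,t)=\int_s^t\alpha_u\theta_u^2\,du$ if {\bf A2} holds, and $\Theta(s,t)=(S_t-S_s)\sup_{[s,t]}\theta^2$ otherwise.

\begin{lem}\label{key}
Assume {\bf A1}, and {\bf A2} or {\bf A2$'$}. There is $C_0\ge1$ such that, for all $y\in\R^m$ and $s\le t$,
$$\max_{[s,t]}\rho_y+\Big(\int_s^t\alpha E^2\Big)^{1/2}\le C_0e^{C_0\Theta(s,t)}\Big(\rho_y(s)+\sqrt{1+S_t-S_s}\;\varphi(y)\Big).$$
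\end{lem}

\emph{Proof.} Apply Lemma \ref{cons} with $w_i=\alpha(p_i-x_i)$. Note that $\eta\rho_y^2\le V\le\rho_y^2$ and $H\le2\rho_y$. The positive constants $c,C$ below do not depend on $y,s,t$.

\emph{Case 1: {\bf A2} holds.} By (\ref{cvx}) and Lemma \ref{geo} (i),
\begin{align*}
\langle x_i-y,p_i-x_i\rangle&\le-d_i^2+d_i\varphi(y)+M\theta d_i|x_i-y|\\
&\le-\tfrac12d_i^2+\varphi(y)^2+M^2\theta^2|x_i-y|^2 .
\end{align*}
(Absorbing a relative error in this way is the device of \cite{HH}.) Hence $\dot V\le-\eta\alpha D^2+2\alpha\varphi(y)^2+2M^2\alpha\theta^2V$. For $u\in[s,t]$, Gronwall's inequality gives
$$V(u)+\eta\int_s^u\alpha D^2\le e^{2M^2\Theta(s,t)}\big(V(s)+2(S_t-S_s)\varphi(y)^2\big).$$
Since $|w_i|\le(1+M\theta^*)\alpha D$ and $\alpha\le\alpha^*$, Lemma \ref{cons} (i) and Young's convolution inequality give $\int_s^t\alpha H^2\le C(H(s)^2+\int_s^t\alpha D^2)$. These two bounds prove the estimate.

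\emph{Case 2: only {\bf A2$'$} holds.} Let $\kappa=\cos\theta^*$. If $d_i>0$, then $w_i$ makes an angle at most $\theta$ with $P_{X_i}(x_i)-x_i$, so (\ref{cvx}) yields
$$\langle x_i-y,w_i\rangle\le|w_i|\big(\varphi(y)-\kappa d_i+\theta\rho_y\big).$$
Also $|w_i|\ge\alpha_*d_i$, and $w_i=0$ if $d_i=0$. Therefore
\begin{equation}\label{ns1}
\dot V\le-c(G^2+D^2)+2\big(\varphi(y)+\theta\rho_y\big)\sum_i|w_i| .
\end{equation}
Differentiating $d_i$ where it is positive gives
\begin{equation}\label{ns2}
\kappa|w_i|\le\sqrt n\,G-\dot d_i .
\end{equation}
This also holds almost everywhere on $\{d_i=0\}$, where $\dot d_i=0$. Put
$$Z=\max_{[s,t]}\rho_y+\Big(\int_s^t(G^2+D^2)\Big)^{1/2},\qquad b=\rho_y(s)+\sqrt{1+t-s}\;\varphi(y),$$
and $\bar\theta=\sup_{[s,t]}\theta$. As $D(s)\le b$, (\ref{ns2}) gives $\int_s^t|w_i|\le C(b+\sqrt{t-s}\,Z)$. Integrating (\ref{ns1}), we obtain
$$Z^2\le C\big(b^2+bZ+\bar\theta\sqrt{t-s}\,Z^2\big).$$
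Thus there is $c_0>0$ such that $Z\le Cb$ when $\bar\theta^2(t-s)\le c_0$. In general, divide $[s,t]$ into $N\le1+\bar\theta^2(t-s)/c_0$ intervals of this kind. Applying the bound to them in turn gives $Z\le(C+1)^Nb$.

It remains to bound $H$. By (\ref{ns2}) and integration by parts, for $r\in[s,t]$,
$$\kappa\int_s^re^{-\lambda(r-u)}|w_i|\,du\le e^{-\lambda(r-s)}d_i(s)+\int_s^re^{-\lambda(r-u)}(\sqrt n\,G+\lambda d_i)\,du .$$
Lemma \ref{cons} (i) and Young's inequality then give $(\int_s^tH^2)^{1/2}\le C(b+Z)$. Since $t-s\le(S_t-S_s)/\alpha_*$, the estimate follows. \hfill$\square$

\section{Nonempty Intersection Case}

Our main results are the following two theorems.

\begin{them}\label{suff}
Assume {\bf A1}, and {\bf A2} or {\bf A2$'$}. Let $X_0\neq\emptyset$ and $S_t\to\infty$. Then (\ref{sys}) solves SDOP in each of the following cases:

(i) $\sup_t\theta_t^2S_t<\infty$;

(ii) {\bf A2} holds and $\displaystyle\sup_{a\ge1}\int_{\{t:\,a\le S_t\le2a\}}\alpha_t\theta_t^2\,dt<\infty$;

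(iii) $m=2$ and $\theta_t\to0$.
\end{them}

\begin{them}\label{exact}
Fix $m\ge2$, a stepsize $\alpha_t$ and a nonincreasing angle $\theta_t$. The following are equivalent.

(a) The protocol solves SDOP for every network and all sets in $\R^m$ satisfying {\bf A1}, {\bf A2} and $X_0\ne\emptyset$.

(b) It solves SDOP for two agents joined by a fixed undirected edge and any two intersecting convex bodies in $\R^m$ with $C^\infty$ boundaries.

(c) $S_t\to\infty$, and
$$\theta_t\to0\quad\text{if }m=2,\qquad\qquad\sup_t\theta_t^2S_t<\infty\quad\text{if }m\ge3 .$$
If {\bf A2$'$} holds, the equivalence remains true with {\bf A2} deleted from (a).
\end{them}

\begin{rem}
Condition (\ref{old}) implies $\int_0^\infty\alpha_t\theta_t^2\,dt<\infty$, so Theorem \ref{suff} (ii) contains \cite[Theorem 5.1]{LHW}. For $\alpha_t=(1+t)^{-a}$ with $0\le a<1$ and $\theta_t=\theta^*(1+t)^{-b}$, condition (\ref{old}) requires $b>1-a$. The exact range is $b\ge(1-a)/2$ for $m\ge3$, and $b>0$ for $m=2$.
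\end{rem}

At the critical rate, the factor $e^{C_0\Theta(0,t)}$ in Lemma \ref{key} is unbounded, so we cannot apply that lemma on the whole time axis. We apply it on intervals over which $S_t$ grows by a fixed factor, taking $y$ in the convex hull of later states. This produces a sequence of the following kind.

\begin{lem}\label{len}
Let $\{z_k\}_{k\ge0}$ be bounded in $\R^m$, and let $h_k>0$ and $B\ge1$. Suppose that, for every $k$,
$$|z_{k+1}-z_k|\le B(h_k+h_{k+1})\quad\text{and}\quad|z_k-y|\ge h_k\ \text{ for all }y\in\co\{z_j:j>k\}.$$
Then $\sum_kh_k<\infty$.
\end{lem}

This lemma is a relative of the finite length theorems for self-contracted curves \cite{MP,DDDL,ST,DDD}. Its proof is in the Appendix.

\subsection{Sufficiency}

\emph{Proof of Theorem \ref{suff} (i) and (ii).} Fix a trajectory.

\emph{Step 1: sampling.} Choose $t_k$ with $S_{t_k}=4^k$, $k\ge0$. In both cases $\sup_k\Theta(t_k,t_{k+2})<\infty$. Let $s_k$ minimize $E$ on $[t_k,t_{k+1}]$, and put
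$$y_k=x_1(s_k),\qquad\delta_k=2^kE(s_k).$$
Then $\varphi(y_k)\le2^{-k}\delta_k$ and $\delta_{k+1}^2\le\int_{t_{k+1}}^{t_{k+2}}\alpha E^2$. Lemma \ref{key} on $[s_k,t_{k+2}]$ and (\ref{elem}) give a constant $C$ such that
\begin{equation}\label{samp}
\delta_{k+1}+\max_{[s_k,s_{k+1}]}\rho_y\le C\big(|y_k-y|+2^{-k}\delta_k+2^k\varphi(y)\big)
\end{equation}
for all $k$ and $y$. Taking $y\in X_0$ shows that $\{\delta_k\}$ is bounded, because $y_k$ and $2^{-k}\delta_k=E(s_k)$ are bounded. Taking $y=y_k$ gives
\begin{equation}\label{move}
|x_i(t)-y_k|\le2C\delta_k\qquad\text{for all }i\text{ and }t\in[s_k,s_{k+1}].
\end{equation}
It suffices to prove $\sum_k\delta_k<\infty$. Indeed, (\ref{move}) then shows that $y_k$ converges and that all agents converge to its limit. The limit lies in $X_0$ because $\varphi(y_k)\to0$. We may assume that $\{\delta_k\}$ is not identically zero.

\emph{Step 2: separation at peaks.} Call $k$ a \emph{peak} if
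$$\delta_j\le2^{|j-k|/2}\delta_k\qquad\text{for all }j\ge0 .$$
(This is modeled on the frequency envelopes of \cite{Tao}.) At a peak $\delta_k>0$. Fix an integer $L\ge1$ with $C(2^{2-L}+2^{-L/2})\le1/2$, and let $k\ge L$ be a peak. Then $2^{-(k-1)}\delta_{k-1}\le2^{2-L}\delta_k$, and for $j\ge k+L-1$,
$$2^{k-1}\varphi(y_j)\le2^{k-1-j}\,2^{(j-k)/2}\delta_k\le2^{-L/2}\delta_k .$$
Since $\varphi$ is convex, the last bound extends to the convex hull of these $y_j$. Thus (\ref{samp}) at the index $k-1$ gives
\begin{equation}\label{sep}
|y_{k-1}-y|\ge\frac{\delta_k}{2C}\qquad\text{for all }y\in\co\{y_j:j\ge k+L-1\}.
\end{equation}

\emph{Step 3: peaks control the other terms.} For each $j$, let $k(j)$ maximize $2^{-|j-k|/2}\delta_k$ over $k$. A maximizer exists because $\{\delta_k\}$ is bounded. By the triangle inequality $k(j)$ is a peak, and
\begin{equation}\label{env}
\delta_j\le2^{-|j-k(j)|/2}\delta_{k(j)} .
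\end{equation}
If there are finitely many peaks, (\ref{env}) already gives $\sum_j\delta_j<\infty$.

Otherwise let $k_0$ be the first peak that is at least $L$, and $k_{l+1}$ the first peak that is at least $k_l+L$. Let $k_l\le j\le k_{l+1}$. Either $k(j)<k_l+L$ or $k(j)\ge k_{l+1}$. Combining (\ref{env}) with the peak property of $k_l$ in the first case, and of $k_{l+1}$ in the second, we get
$$\delta_j\le2^{L-(j-k_l)/2}\delta_{k_l}+2^{-(k_{l+1}-j)/2}\delta_{k_{l+1}} .$$
Since also $\delta_{k_l-1}\le\sqrt2\,\delta_{k_l}$,
\begin{equation}\label{sum}
\sum_{j=k_l-1}^{k_{l+1}}\delta_j\le2^{L+3}(\delta_{k_l}+\delta_{k_{l+1}}).
\end{equation}
By (\ref{move}), (\ref{sep}) and (\ref{sum}), Lemma \ref{len} applies to $z_l=y_{k_l-1}$ and $h_l=\delta_{k_l}/(2C)$. Hence $\sum_l\delta_{k_l}<\infty$, and (\ref{sum}) gives $\sum_j\delta_j<\infty$. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{suff} (iii).} Let $r(t)=\min_{y\in X_0}\rho_y(t)$ and $C=C_0e^{C_0}$. Given $\Lambda>0$, let $s^+$ minimize $E$ on $\{t:\Lambda\le S_t-S_s\le2\Lambda\}$. Since $\theta_t\to0$, we have $\Theta(s,t)\le1$ on this set for all large $s$. For such $s$, Lemma \ref{key} with a point $y$ attaining $r(s)$ gives
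\begin{equation}\label{win}
E(s^+)\le\frac{Cr(s)}{\sqrt\Lambda},\qquad r(t)\le Cr(s),\qquad|x_1(t)-x_1(s)|\le2Cr(s)
\end{equation}
for $t\in[s,s^+]$. The iterates of $s\mapsto s^+$ tend to infinity.

\emph{Step 1: $r(t)\to0$.} Let $\varepsilon>0$. The trajectory is bounded, so by compactness there is $\varepsilon'>0$ such that $E(t)\le\varepsilon'$ implies $r(t)\le\varepsilon$. If $\Lambda$ is large, (\ref{win}) gives $r(s^+)\le\varepsilon$ for all large $s$. Iterating, we get $\limsup r\le C\varepsilon$.

\emph{Step 2: a regular cluster point is the limit.} Call $z\in X_0$ \emph{regular} if there are $\kappa,r_0>0$ with $|v|_{X_0}\le\kappa\varphi(v)$ for $|v-z|\le r_0$. Suppose such a $z$ is a cluster point of $x_1$. By (\ref{elem}), $r\le(\kappa+1)E$ whenever $|x_1-z|\le r_0$. Take $\sqrt\Lambda=2C(\kappa+1)$ and put
$$W(s)=|x_1(s)-z|+4Cr(s).$$
If $s$ is large and $W(s)\le r_0$, then (\ref{win}) gives, in turn, $|x_1-z|\le W(s)$ on $[s,s^+]$, $r(s^+)\le r(s)/2$, and $W(s^+)\le W(s)$. By iteration, $|x_1(t)-z|\le W(s)$ for all $t\ge s$. Since $\liminf W=0$, all agents converge to $z$.

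\emph{Step 3: in the plane, at most two points of $X_0$ are not regular.} This is trivial if $X_0$ is a point. Suppose $X_0$ contains a disc with center $c$ and radius $a$. For $\varphi(v)>0$, the point $(av+\varphi(v)c)/(a+\varphi(v))$ is a convex combination of $P_{X_i}(v)$ and a point of the disc, for each $i$. So it lies in $X_0$, which gives $|v|_{X_0}\le\varphi(v)|v-c|/a$. Thus every point of $X_0$ is regular.

In the remaining case $X_0$ is a segment. Let $z$ be in its relative interior, and consider one of the open half-planes bounded by its line. Any $X_i$ meeting this half-plane contains a half-disc in it centered at $z$. As $X_0$ has no interior, some $X_i$ misses the half-plane. This holds on both sides, so $\varphi(v)$ is at least the distance from $v$ to the line. Near $z$ that distance equals $|v|_{X_0}$, so $z$ is regular.

The cluster set of the bounded curve $x_1$ is connected, and lies in $X_0$ by Step 1. If it had more than one point, it would contain a regular point, contradicting Step 2. So $x_1$ converges, and by Step 1 all agents share its limit. \hfill$\square$

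\subsection{Necessity}

For $m\ge3$ we make the agents oscillate along a segment of optimal points. Cominetti, Roshchina and Williamson \cite{CRW} used an oscillation of this kind to disprove De Pierro's conjecture. Theirs is caused by the shape of a set, and ours by the angle errors.

\medskip
\emph{Proof of Theorem \ref{exact}.} Theorem \ref{suff} shows that (c) implies (a), also without {\bf A2} when {\bf A2$'$} holds. Clearly (a) implies (b). By (\ref{bdd}), (b) forces $S_t\to\infty$. It remains to contradict (b) when the angle condition in (c) fails.

\emph{The case $m=2$.} Suppose $\theta_t\ge\vartheta>0$. Take the unit discs centered at $(0,\pm1)$, so that $X_0=\{0\}$. Let $c=1-\cos\vartheta$, and let $u$ solve $\dot u=-2u+\alpha(c-u)$ with $u(0)=0$. Then $0\le u<c$. The points
$$x_{1,2}=(\sin\vartheta,\pm u),\qquad p_{1,2}=(\sin\vartheta,\pm c)$$
satisfy (\ref{sys}), since the approximate angle is $\arctan(\sin\vartheta/(1-u))\le\vartheta$. This trajectory stays away from $0$.

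\emph{The case $m\ge3$.} Suppose $\sup_t\theta_t^2S_t=\infty$. Choose $0=T_0<T_1<\cdots$ such that $a_j=S_{T_j}$ satisfies
\begin{equation}\label{Tj}
a_j\ge\max\{4a_{j-1},4^{j^2}\},\qquad\theta_{T_j}\sqrt{a_j}\ge4^j\qquad(j\ge1).
\end{equation}

\emph{Step 1: the sets.} Fix a convex $C^\infty$ function $\psi$ that vanishes exactly on $(-\infty,1/2]$ and has $\psi'=1/4$ on $[1,\infty)$. Define
$$\omega(u)=\sum_{j\ge1}2^{-j}a_j^{-1/2}\,\psi(2^j|u|).$$
By (\ref{Tj}), the series and all its termwise derivatives converge locally uniformly. So $\omega$ is even, convex and $C^\infty$, with $\omega(0)=0$ and $0<\omega'\le1$ on $(0,\infty)$. For $0\le u\le2^{-j}$ the terms of index less than $j$ vanish, so $\omega'(u)\le a_j^{-1/2}/2$ and
\begin{equation}\label{flat}
\omega(u)\omega'(u)\le\frac{u}{4a_j}.
\end{equation}
Writing $x=(q_1,\dots,q_m)$, let
$$X_{1,2}=\big\{x:\ \omega(q_1)\mp q_2+\psi(|x|^2/200)\le0\big\}.$$
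The defining functions are convex, smooth and coercive, and take negative values. Hence these sets are convex bodies with $C^\infty$ boundaries. Both contain $0$. They lie in the cylinders $\{\pm q_2\ge\omega(q_1)\}$ and coincide with them in the ball $|x|\le10$.

\emph{Step 2: the first two coordinates.} Let $\Omega=\{q_2\ge\omega(q_1)\}\subset\R^2$, and let $q=(q_1,q_2)$ solve
$$\dot q=(0,-2q_2)+\alpha\,(P_\Omega(q)-q),\qquad q(0)=(1,0).$$
Put $d=|q|_\Omega$. If $d>0$ and $P_\Omega(q)=(\xi,\omega(\xi))$, then $P_\Omega(q)-q=\mu(-\omega'(\xi),1)$ with $0<\mu\le d$. In particular $\xi$ has the sign of $q_1$, and $|\xi|\le|q_1|$.

Thus $-2q_2\le\dot q_2\le-2q_2+\alpha d$, so $q_2\ge0$ and $d\le\max\{\omega(q_1)-q_2,0\}\le\omega(q_1)$. Consequently
$$|\dot q_1|\le\alpha\,\omega(q_1)|\omega'(q_1)|\le\alpha|q_1| .$$
It follows that $q_1$ stays in $(0,1]$ and is nonincreasing, with $\dot q_1<0$ where $\alpha d>0$. Also $q_2\le1$, because $d=0$ when $q_2\ge1$.

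Once $q_1\le2^{-j}$, (\ref{flat}) gives $\dot q_1\ge-\alpha q_1/(4a_j)$. Hence on $[0,T_j]$,
$$q_1\ge e^{-1/4}2^{-j}>\tfrac34\,2^{-j},\qquad\omega(q_1)\ge\psi(3/4)\,2^{-j}a_j^{-1/2}.$$
Let $b_j=\int_{T_{j-1}}^{T_j}\alpha d$. The upper bound on $\dot q_2$ gives $\int_{T_{j-1}}^{T_j}q_2\le1+b_j$. Since $|\omega'|\le1$, we also have $\omega(q_1)\le2d+q_2$. Multiplying this by $\alpha$ and integrating over $[T_{j-1},T_j]$ yields
$$\tfrac34\,\psi(3/4)\,2^{-j}\sqrt{a_j}\le(2+\alpha^*)b_j+\alpha^* .$$
By (\ref{Tj}), there is $j_0\ge2$ with $\theta_{T_j}b_j/j>1$ for all $j\ge j_0$.

\emph{Step 3: the third coordinate.} The intervals $U_j=(q_1(T_j),q_1(T_{j-1}))$ are disjoint. On an interval where $q_1$ is constant, $\alpha d=0$ almost everywhere. So the integral of $\alpha d$ over $\{t:q_1(t)\in U_j\}$ equals $b_j$. For $j\ge j_0$ we can therefore choose a continuous function $\chi_j$, compactly supported in $U_j$, with
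$$0\le\chi_j\le\theta_{T_j}/j,\qquad\int_{T_{j-1}}^{T_j}\alpha d\,\chi_j(q_1)\,dt=1 .$$
The function $\chi=\sum_{j\ge j_0}(-1)^{j-j_0}\chi_j$ is continuous, and $|\chi|\le\theta^*/2<1$. Since $\theta_t$ is nonincreasing, $|\chi(q_1(t))|\le\theta_t$. The function
$$q_3(t)=\int_0^t\alpha d\,\chi(q_1)\,ds$$
stays in $[0,1]$ and takes the values $1$ and $0$ alternately at the times $T_j$, $j\ge j_0$.

Let $\phi:\R^m\to[0,1]$ be continuous, equal to $1$ for $|x|\le3$ and to $0$ for $|x|\ge4$. With $\mathbf e_3$ the third coordinate vector, define
$$P_i^a(x)=P_{X_i}(x)+\phi(x)\chi(q_1)|x|_{X_i}\mathbf e_3 .$$
For $|x|\le4$, the projection onto the cylinder has norm at most $4$, so it equals $P_{X_i}(x)$, and $|P_i^a(x)|\le8$. If also $x\notin X_i$, then $P_i^a(x)$ lies in $X_i$ and on the supporting hyperplane at $P_{X_i}(x)$. It is therefore the only point of $X_i$ on $[x,P_i^a(x)]$. Thus $P_i^a(x)\in\mathbf P^a_{X_i}(x,|\chi(q_1)|)$ for all $x$.

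It follows that $x_{1,2}=(q_1,\pm q_2,q_3,0,\dots,0)$, with $p_i=P_i^a(x_i)$, is a trajectory of (\ref{sys}). It does not converge. \hfill$\square$

\begin{rem}
The maps $P_i^a$ are continuous and independent of time. So for $m\ge3$ the equivalence also holds for the narrower class of approximate projection maps used in \cite{LHW}.
\end{rem}

\section{Empty Intersection Case}

Here we keep the graph and stepsize conditions of \cite[Theorem 6.1]{LHW} and determine the angle condition for each fixed problem.

\begin{them}\label{empty}
Assume {\bf A1} and {\bf A2}. Let the graphs be undirected, $X_0=\emptyset$, $S_t\to\infty$ and $\int_0^\infty\alpha_t^2\,dt<\infty$.

(i) If $X^*$ is a single point, then (\ref{sys}) solves SDOP whenever $\theta_t\to0$ or $\int_0^\infty\alpha_t\theta_t\,dt<\infty$. For nonincreasing $\theta_t$, it solves SDOP if and only if $\theta_t\to0$.

(ii) If $X^*$ has more than one point, then (\ref{sys}) solves SDOP if and only if $\int_0^\infty\alpha_t\theta_t\,dt<\infty$.
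\end{them}

\begin{rem}
The sufficiency of $\int_0^\infty\alpha_t\theta_t\,dt<\infty$ is due to \cite{LHW}. We include the short argument to cover measurable data. We also use \cite[Theorem 6.2 (i)]{LHW}, which states that for each $i$ the vector $P_{X_i}(y)-y$ is the same for all $y\in X^*$.
\end{rem}

\emph{Proof.} By (\ref{bdd}), $|\alpha(p_i-x_i)|\le C\alpha$. Lemma \ref{cons} (i) then gives $H\to0$ and $\int_0^\infty H^2<\infty$, so $\int_0^\infty\alpha H<\infty$. Put
$$\bar x=\frac1n\sum_ix_i,\qquad F=\frac{f-\min f}{2n},\qquad\zeta=\frac1n\sum_i\big(p_i-P_{X_i}(x_i)\big).$$
Lemma \ref{geo} (i) gives $|\zeta|\le C\theta$. Because the graphs are undirected,
\begin{equation}\label{mean}
\dot{\bar x}=\alpha\big(-\nabla F(\bar x)+\zeta+\varrho\big),\qquad|\varrho|\le2H .
\end{equation}
For $y\in X^*$, convexity yields
\begin{equation}\label{lyap}
\frac12\frac d{dt}|\bar x-y|^2\le-\alpha F(\bar x)+\alpha\langle\bar x-y,\zeta\rangle+C\alpha H .
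\end{equation}
The same bound, with $y=P_{X^*}(\bar x)$, holds for $\frac12\frac d{dt}|\bar x|^2_{X^*}$.

\emph{Sufficiency.} Let $\int_0^\infty\alpha\theta<\infty$. By (\ref{lyap}), $|\bar x-y|$ converges for every $y\in X^*$, and $\int_0^\infty\alpha F(\bar x)<\infty$. So $\bar x$ has a cluster point in $X^*$ and converges to it.

Next we show that
\begin{equation}\label{setconv}
\zeta\to0\quad\text{implies}\quad|\bar x|_{X^*}\to0 .
\end{equation}
Given $\varepsilon>0$, there is $c>0$ such that $\frac d{dt}|\bar x|^2_{X^*}\le-c\alpha+2C\alpha H$ whenever $t$ is large and $|\bar x|^2_{X^*}\ge\varepsilon$. Hence $|\bar x(s)|^2_{X^*}\le\varepsilon$ for arbitrarily large $s$, and afterwards $|\bar x|^2_{X^*}\le\varepsilon+2C\int_s^\infty\alpha H$. This proves (\ref{setconv}) and completes the sufficiency statements.

\emph{An admissible perturbation.} After relabeling, $g^*=P_{X_1}(y)-y$ is nonzero for $y\in X^*$. For $v\notin X_1$, let $g=P_{X_1}(v)-v$ and let $\Pi$ be the orthogonal projection onto $g^\perp$. Take a continuous vector field $w$ with $|w|\le1$, and $0\le\beta\le\beta_0:=\min\{h,\theta^*\}$, with $h$ from Lemma \ref{geo} for $X_1$. Define
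$$e=\beta\min\{1,|g|\}\,\Pi w(v),\qquad p(v,\beta)=v+\gamma(v,e)(g+e),$$
and $p(v,\beta)=v$ for $v\in X_1$. By Lemma \ref{geo}, $p$ is continuous, $p(v,\beta)\in\mathbf P^a_{X_1}(v,\beta)$, and
\begin{equation}\label{push}
p(v,\beta)-P_{X_1}(v)=(\gamma-1)g+\gamma e,\qquad0\le\gamma-1\le\beta .
\end{equation}
Let agent 1 use $p(x_1,\beta_t)$, with measurable $\beta_t\le\min\{\beta_0,\theta_t\}$, and let the others project exactly. Carath\'eodory's existence theorem and (\ref{bdd}) give a global solution from any initial time and state.

\emph{Necessity in (i).} Suppose $\inf_t\theta_t>0$. Take a constant $\beta>0$ and a constant unit vector $w\perp g^*$. If all agents converged to the optimal point, then $\zeta$ would tend to some $\zeta^*\ne0$ by (\ref{push}). Then (\ref{mean}) would give $\dot{\bar x}=\alpha(\zeta^*+o(1))$, contradicting boundedness.

\emph{Necessity in (ii).} Suppose $\int_0^\infty\alpha\theta=\infty$, and put
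$$\beta_t=\min\Big\{\beta_0,\ \frac{\theta_t}{1+\int_0^t\alpha\theta}\Big\}.$$
Then $\beta_t\to0$ and $\int_0^\infty\alpha\beta=\infty$. Fix a target $y\in X^*$ and take $w(v)=(y-v)/(1+|y-v|)$. We claim that $\liminf|\bar x-y|=0$ from any initial time and state.

By (\ref{setconv}), $|x_1|_{X^*}\to0$, so $g\to g^*$ along $v=x_1(t)$. On the convex set $X^*$, the function $|\cdot|_{X_1}^2$ is constant and has gradient $-2g^*$. Hence $X^*-y$ is orthogonal to $g^*$, and $\langle x_1-y,g\rangle\to0$. Using (\ref{push}) and $H\to0$, we find
$$n\langle\bar x-y,\zeta\rangle=-\beta_t\Big(\min\{1,|g^*|\}\frac{|\bar x-y|^2}{1+|\bar x-y|}+o(1)\Big).$$
If the claim failed, this would eventually be at most $-c\beta_t$ for some $c>0$. Then (\ref{lyap}) would force $|\bar x-y|^2\to-\infty$, which is absurd.

Now take distinct $y',y''\in X^*$ and use them as targets alternately. Keep each target for at least one time unit, and until $\bar x$ is within $|y'-y''|/3$ of it. The resulting trajectory does not converge. \hfill$\square$

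\section{Conclusions}

For intersecting sets, the exact tolerance on a nonincreasing approximate angle is $O(S_t^{-1/2})$ in every dimension $m\ge3$, and $o(1)$ in the plane. For sets with empty intersection, the integrability condition of \cite{LHW} is needed precisely when the optimal solution is not unique. Two questions about intersecting sets remain open: the exact condition for nonmonotone angles, and the exact condition for nonsmooth sets with a vanishing stepsize.

\section*{Appendix}

\textbf{Proof of Lemma \ref{geo}.} Let $\nu(q)$ be the inner unit normal at a boundary point $q$ of $K$, and let $c=1/(2+\tan\theta^*)$. We claim that there is $h_1>0$ such that, for all boundary points $q$,
\begin{equation}\label{cone}
0<|w|\le h_1,\quad\langle w,\nu(q)\rangle\ge c|w|\quad\Longrightarrow\quad q+w\in\operatorname{int}K .
\end{equation}
Otherwise there are counterexamples $q_k,w_k$ with $w_k\to0$ and $q_k\to q$. Separation gives unit vectors $\nu_k$ with $\langle\nu_k,x-q_k-w_k\rangle\ge0$ for $x\in K$. In particular $\langle\nu_k,w_k\rangle\le0$, so $|\nu(q_k)-\nu_k|\ge c$. But every cluster point of either sequence of unit vectors is an inner normal at $q$, and hence equals $\nu(q)$. This contradiction proves (\ref{cone}). Put $h=ch_1$.

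(ii) Let $q=P_K(v)$ and $a=|e|/|g|$, so that $\nu(q)=g/|g|$. The supporting hyperplane at $q$ shows that the ray misses $K$ for $\gamma<1$. At $\gamma=1+a$ it passes through $q+w$, where $w=ag+(1+a)e$ satisfies $\langle w,\nu(q)\rangle=|e|$ and $|w|\le|e|/c$. If $e\ne0$, this point is interior by (\ref{cone}). If $e=0$, the ray meets $K$ at $q$ and then enters the interior. In both cases the points just beyond the first hit are interior, so $\gamma(v,e)$ is upper semicontinuous. It is lower semicontinuous because $K$ is closed.

(i) For $v\notin K$, write $p=v+\gamma(g+e)$ with $e\perp g$ and $|e|\le|g|\tan\theta$. If $|e|\le h$, then (ii) gives $|p-q|\le(\gamma-1)|g|+\gamma|e|\le|e|/c$. Otherwise $|p-q|\le\operatorname{diam}(K)\,|e|/h$. Finally, $\tan\theta\le\theta\tan\theta^*/\theta^*$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{len}.} The idea of telescoping along a finite net of directions comes from the theory of self-contracted curves; see \cite[Theorem 3.5]{DDD}. We combine it with an induction on the approximate dimension of the set of separating directions.

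A \emph{$B$-chain} is a finite sequence $(z_k,v_k,h_k)_{k=0}^N$, with $z_k,v_k$ in a Euclidean space of any dimension, such that $|v_k|\le1$, $h_k>0$, and
$$|z_{k+1}-z_k|\le B(h_k+h_{k+1}),\qquad\langle v_k,z_k-z_j\rangle\ge h_k\quad(j>k).$$
Define
$$\ell=\sum_kh_k,\quad\mu=\max_{j,k}\big(h_k+\langle v_k,z_j-z_k\rangle\big),\quad\sigma=\max_kh_k+\max_{j,k}|z_j-z_k|,$$
all three being $0$ for the empty chain. Then $\max_kh_k\le\mu\le\sigma$ and $\sum_k|z_{k+1}-z_k|\le2B\ell$. An interval $I$ of indices gives a $B$-chain, whose quantities we denote by $\ell_I$ and $\mu_I$.

A chain is \emph{$(r,\varepsilon)$-flat} if all $v_k$ lie within distance $\varepsilon$ of one affine subspace of dimension at most $r$. Only the empty chain is $(-1,\varepsilon)$-flat. Consider two statements.

\medskip
\noindent$(\mathrm P_r)$ For each $B\ge1$ there are $\varepsilon\in(0,1]$ and $C\ge1$, depending only on $r$ and $B$, such that $\ell\le C\mu$ for every $(r,\varepsilon)$-flat $B$-chain.

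\noindent$(\mathrm Q_r)$ The same, with the conclusion $\ell\le C\sigma$.
\medskip

Statement $(\mathrm P_{-1})$ is trivial. We prove both statements for all $r\ge0$ by induction.

\emph{Step 1: $(\mathrm P_{r-1})$ implies $(\mathrm Q_r)$.} Let $\varepsilon',C'$ be the constants of $(\mathrm P_{r-1})$ for $B$, and put $C_1=C'+1$. Take a $B$-chain whose $v_k$ lie within $\varepsilon\le\varepsilon'/2$ of an affine subspace $\mathcal A$ of dimension at most $r$. If $\dim\mathcal A<r$, then $(\mathrm P_{r-1})$ applies directly, so assume $\dim\mathcal A=r$.

Read the indices in order, and close a \emph{block} as soon as the current interval fails to be $(r-1,\varepsilon')$-flat. The leftover interval is flat and contributes at most $C'\sigma$ to $\ell$. A block $I$ becomes flat when its last index is removed, so
\begin{equation}\label{blk}
\ell_I\le C_1\mu_I\le C_1\sigma .
\end{equation}
Choose $j^*,k^*\in I$ attaining $\mu_I$, and write $z_I=z_{j^*}$. For $j>\max I$ and $k\in I$,
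$$\langle v_{k^*},z_I-z_j\rangle\ge\mu_I\ge\ell_I/C_1,\qquad\langle v_k,z_I-z_j\rangle\ge-|z_I-z_k|\ge-2B\ell_I .$$
Let $\kappa=1/(2+4BC_1)$ and $W_I=(1-\kappa)v_{k^*}+\kappa\co\{v_k:k\in I\}$. Then
\begin{equation}\label{gain}
\langle w,z_I-z_j\rangle\ge\frac{\ell_I}{2C_1}\qquad(w\in W_I,\ j>\max I).
\end{equation}

We next find a set $\mathcal Z\subset\{u\in\mathcal A:|u|\le2\}$, of cardinality at most some $n_0=n_0(r,B)$, that has a point within $\varepsilon$ of each $W_I$. For $r=0$ take $\mathcal Z=\mathcal A$. For $r\ge1$ let $a=\kappa\varepsilon'/(2r)$, and let $\mathcal Z$ be a maximal $a$-separated subset of $\{u\in\mathcal A:|u|\le2\}$. It has at most $n_0=(1+4/a)^r$ points.

Since $I$ is not flat, $\co\{P_{\mathcal A}(v_k):k\in I\}$ does not lie within $\varepsilon'/2$ of any hyperplane of $\mathcal A$. By John's theorem it contains a ball of $\mathcal A$ of radius $\varepsilon'/(2r)$. So $P_{\mathcal A}(W_I)$ contains a ball of $\mathcal A$ of radius $a$. All points of $W_I$ have norm at most $1$ and lie within $\varepsilon$ of $\mathcal A$. Hence this ball contains a point of $\mathcal Z$, and that point is within $\varepsilon$ of $W_I$.

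Label each block with such a point of $\mathcal Z$, and let $I_1<\dots<I_p$ be the blocks with a given label $u$. By (\ref{gain}),
$$\frac1{2C_1}\sum_{i<p}\ell_{I_i}\le\sum_{i<p}\big(\langle u,z_{I_i}-z_{I_{i+1}}\rangle+\varepsilon|z_{I_i}-z_{I_{i+1}}|\big)\le2\sigma+2B\varepsilon\ell .$$
Bound $\ell_{I_p}$ by (\ref{blk}), sum over the labels, and add the leftover interval. This gives
$$\ell\le(5n_0+1)C_1\sigma+4n_0BC_1\varepsilon\ell .$$
As $n_0$ does not depend on $\varepsilon$, the choice $\varepsilon=\min\{\varepsilon'/2,1/(8n_0BC_1)\}$ proves $(\mathrm Q_r)$.

\emph{Step 2: $(\mathrm Q_r)$ implies $(\mathrm P_r)$.} Let $\varepsilon,C$ be the constants of $(\mathrm Q_r)$ for $4B$, and take a nonempty $(r,\varepsilon)$-flat $B$-chain. By translating the $z_k$, and scaling $z_k$ and $h_k$ together, assume $z_0=0$ and $\mu=1$. Then $h_k\le1$ and $\langle v_k,z_k\rangle+1\ge h_k$. In a space of one more dimension, set
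$$\hat z_k=(z_k,1),\qquad R_k=\max_{j\le k}|\hat z_j|,$$
$$\tilde z_k=\frac{\hat z_k}{R_k},\qquad\tilde v_k=\frac{(v_k,1)}2,\qquad\tilde h_k=\frac{h_k}{2R_k}.$$
For $j>k$,
$$\langle\tilde v_k,\tilde z_k-\tilde z_j\rangle=\frac1{R_j}\langle\tilde v_k,\hat z_k-\hat z_j\rangle+\Big(\frac1{R_k}-\frac1{R_j}\Big)\langle\tilde v_k,\hat z_k\rangle\ge\tilde h_k,$$
because both inner products on the right are at least $h_k/2$. Since $0\le R_{k+1}-R_k\le|z_{k+1}-z_k|$, we also have
$$|\tilde z_{k+1}-\tilde z_k|\le\frac{2|z_{k+1}-z_k|}{R_{k+1}}\le4B(\tilde h_k+\tilde h_{k+1}).$$
So the new sequence is a $4B$-chain with $\tilde\sigma\le3$. It is still $(r,\varepsilon)$-flat, since $v\mapsto(v,1)/2$ is an affine contraction. By $(\mathrm Q_r)$, $\sum_kh_k/R_k\le6C$.

Now $R_0=1$ and $R_{k+1}\le R_k+2B\le3BR_k$, so
$$\ln\frac{R_{k+1}}{R_k}\le\frac{B(h_k+h_{k+1})}{R_k}\le3B^2\Big(\frac{h_k}{R_k}+\frac{h_{k+1}}{R_{k+1}}\Big).$$
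Hence $R_N\le e^{36B^2C}$ and $\ell\le6Ce^{36B^2C}$. This proves $(\mathrm P_r)$.

\emph{Step 3: conclusion.} In the setting of the lemma, let $v_k$ be the unit vector pointing to $z_k$ from its projection onto the closure of $\co\{z_j:j>k\}$. Each initial segment of $(z_k,v_k,h_k)$ is a $B$-chain in $\R^m$, so it is $(m,\varepsilon)$-flat for every $\varepsilon$. It has $\sigma\le2\sup_{j,k}|z_j-z_k|$. By $(\mathrm Q_m)$, the partial sums of $\sum_kh_k$ are bounded. \hfill$\square$

\end{document}
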